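# Pricing the Frontier: Tight Bounds on Structured Value Functions for Peer-Referral Recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-referral programs spend a fixed budget of vouchers on a frontier of participants that changes every round. Generative Frontier Planning (GFP) makes this problem tractable by restricting the value of a frontier to a weighted sum of saturating exponentials. We ask how far the true optimal value can be from every function of that form, and answer the question up to constant factors. With budget $B$, the worst-case multiplicative distortion is $\Theta(\log B)$ for arbitrary referral capacities. It is $\Theta(\log\log B)$ for the Poisson capacities that GFP fits, and $\Theta(\log c)$ for capacities at most $c$. The upper bounds do not depend on the number of covariate types, the frontier size, or the way recruits depend on referrers. The features that attain them are participants' demands for vouchers at different prices. The lower bounds hold for every surrogate with diminishing returns. We also show that letting the features depend on the remaining budget can reduce the required dimension from $B^{\Omega(1)}$ to $O(\log^2B)$.

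## 1 Introduction

In a peer-referral program, an agency gives vouchers to current participants, whose recruits become the next referrers. To decide who receives a voucher, the agency needs to know what the resulting frontier will be worth. That value depends on who the recruits are and on how their descendants will compete for the remaining budget.

Pan et al. (2026) summarize a future frontier by its size. Kong et al. (2026) account for its composition. Their method, GFP, uses a structured value function whose expectation has a closed form and whose per-round allocation objective has diminishing returns. Greedy allocation then achieves a $1-1/e$ fraction of the best surrogate value for each round budget.

This guarantee concerns the surrogate alone, and it leaves open whether any choice of parameters brings the surrogate close to the true value. General results on set functions do not settle the matter. The true value is subadditive and the surrogate is a coverage function, but even submodular functions can be polynomially far from all coverage functions (Devanur et al. 2013).

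We show that recruitment values are much closer to the surrogate class, and we determine how close. Our contributions are the following.

1. We construct a structured value function with distortion $O(\log\kappa)$. Here $\kappa\le B$ is the smaller of the effective horizon and a measure of how dispersed the capacities are.

2. We prove lower bounds against all submodular surrogates, which give the rates below. The upper bounds hold for every discount factor, and the lower bounds are attained without discounting.

   | Referral capacities | Worst-case distortion |
   |---|---|
   | Arbitrary | $\Theta(\log B)$ |
   | Poisson, or more generally log-concave | $\Theta(\log\log B)$ |
   | At most $c$, where $2\le c\le B$ | $\Theta(\log c)$ |

3. We bound the number of features independently of the number of covariate types. We also prove that hiding the remaining budget from the features, as GFP does, can force polynomial dimension.

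## 2 Problem Formulation

**Dynamics.** We use the model of Kong et al. (2026), with a finite covariate space $\mathcal X$, a budget $B\ge2$ and a discount factor $\gamma\in(0,1]$. A state $(r,\mathcal F)$ consists of a remaining budget $r\le B$ and a finite multiset $\mathcal F$ of types. A participant of type $x$ has an independent capacity $C\sim q(\cdot\mid x)$. Given $k$ vouchers, the participant produces $\min\{k,C\}$ recruits, whose types are drawn independently from $G(\cdot\mid x)$. All issued vouchers are consumed, and the recruits replace the frontier. A participant is *served* if $k\ge1$. Write

$$p_x(\ell)=\mathbb P(C\ge\ell),\qquad \mu_x(k)=\mathbb E\min\{k,C\}=\sum_{\ell=1}^kp_x(\ell).$$

**Optimal value.** A recruit obtained in round $t\geq 0$ earns $\gamma^t$. Let $V^\star(r,\mathcal F)$ be the largest expected reward over randomized, history-dependent policies. It is attained by a Markov policy, is monotone in both arguments, and is at most $r$.

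A member of the initial frontier and its descendants form a *tree*. Any policy induces a policy for a single tree or subtree, because everything outside it can be simulated.

**Structured value functions.** GFP uses functions of the form

$$W(r,\mathcal F)=\sum_{j=1}^dw_j(r)\Big[1-\exp\Big(-\sum_{x\in\mathcal F}h_j(x)\Big)\Big].\tag{1}$$

Here $h_j\ge0$ and $w_j(0)=0$. For $r\ge1$, the weights $w_j(r)$ are positive and sum to $r$. We allow arbitrary $h_j$ and $w_j$ with these properties, so our results concern the form (1) and not a particular network size.

**Distortion.** A function $W$ has distortion at most $\alpha$ if, for some constant $a>0$,

$$V^\star\le aW\le\alpha V^\star\quad\text{at every state.}$$

The distortion of an instance is the infimum of such $\alpha$ over all functions (1).

## 3 Approximating the Optimal Value

Section 3.1 defines the parameter that governs distortion. Section 3.2 constructs the features, and Section 3.3 shows that the resulting rates are optimal. Section 3.4 considers the number of features. The propositions are proved in Appendix A.

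### 3.1 Dispersion and Effective Horizon

Let $\bar k_x$ be the least $k\in\{0,\dots,B\}$ such that $k=B$ or $p_x(k+1)\le p_x(1)/(2B)$. Vouchers beyond $\bar k_x$ are almost never used. Define

$$D=\max\Big\{1,\ \max_x\frac{\bar k_x}{1+\mu_x(\bar k_x)}\Big\},\qquad T=\Big\lceil\frac{\ln(2B)}{1-\gamma}\Big\rceil,\qquad\kappa=\min\{D,T\},$$

with $T=\infty$ when $\gamma=1$. We call $D$ the *dispersion* and $T$ the *effective horizon*.

**Proposition 1 (Dispersion of common capacity models).** Every instance has $D\le B$. If all capacities are at most $c\geq 1$, then $D\le c$. If all capacity distributions are log-concave, for example Poisson, then $D\le2\lceil\log_2(2B)\rceil$.

### 3.2 Demand Curves as Features

**Pricing a single tree.** Fix a budget $r\ge1$ and an integer $\sigma\in[1,r]$. Let $\Pi_\sigma(x)$ be the set of policies that start from $\{x\}$ and always spend a total of $S\le r-\sigma+1$ vouchers. Such a policy can run to completion whenever the other trees spend less than $\sigma$.

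For $\pi\in\Pi_\sigma(x)$, let $R(\pi)$ be its value and let $\ell(\pi)=\mathbb E\min\{S/\sigma,1\}$ be its *load*. At a price $\lambda$ per unit of load, the best surplus is

$$\varphi_\sigma(x,\lambda)=\max_{\pi\in\Pi_\sigma(x)}\{R(\pi)-\lambda\ell(\pi)\}.$$

This is nonnegative, nonincreasing and convex in $\lambda$. It vanishes at $\lambda=r$, since $R(\pi)\le\mathbb ES\le r\ell(\pi)$.

**Features and weights.** Given $\delta\in(0,1]$, let $m=1+\lceil\log_2(r/\delta)\rceil$. Take the prices $\lambda_0=0$ and $\lambda_j=r2^{j-m}$ for $1\le j\le m$, so that $\lambda_1\le\delta$. With $\Delta_j=\lambda_j-\lambda_{j-1}$, set

$$h_{\sigma,j}(x)=\frac{\varphi_\sigma(x,\lambda_{j-1})-\varphi_\sigma(x,\lambda_j)}{\Delta_j},\qquad W_\sigma(\mathcal F)=\sum_{j=1}^m\Delta_j\Big[1-e^{-\sum_{x\in\mathcal F}h_{\sigma,j}(x)}\Big].\tag{2}$$

Each feature is the average load that a participant's tree demands over a range of prices. The weights are price increments, so they sum to $r$, as (1) requires. Our value function averages $W_\sigma$ over $O(\log(2\kappa))$ values of $\sigma$.

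**Proposition 2 (Logarithmic distortion).** For every instance and every $\delta\in(0,1]$, there is a function $W$ of the form (1), with

$$d=O\big(\kappa\log(2\kappa)\log B\,\log(B/\delta)\big),$$

that vanishes wherever $V^\star$ does and satisfies, at every state,

$$\frac{V^\star}{80(6+\log_2\kappa)}\le W\le20\max\{V^\star,\delta\}.\tag{3}$$

If the features may depend on $r$, then $d=O(\log(2\kappa)\log(B/\delta))$ suffices.

Every nonzero value of $V^\star$ is at least $p_{\min}$, the smallest nonzero $p_x(1)$. Taking $\delta=p_{\min}$ therefore gives distortion $O(\log(2\kappa))$. With Proposition 1, this proves the upper bounds in the table. For any fixed $\gamma<1$, it also gives $O(\log\log B)$ with no assumption on the capacities.

**Consequence for one decision.** With $\delta=p_{\min}$, inequality (3) carries over from state values to action values. Proposition 2 of Kong et al. (2026) shows that greedy allocation attains a $1-1/e$ fraction of the best surrogate action value for each round budget. Suppose GFP uses our $W$ with the exact dynamics and referrer summaries. Its chosen action, followed by optimal play, then earns $\Omega(V^\star/\log(2\kappa))$.

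### 3.3 Limits of Diminishing Returns

**Proposition 3 (Matching lower bounds).** Let $\gamma=1$ and let $L$ be a sufficiently large integer. There are two instances:

- (a) one with $B=2^{80L}$;
- (b) one in which every capacity is Poisson and $\log\log B=O(L)$.

Each has a set $\mathcal U$ of types with the following property. If $g:2^{\mathcal U}\to\mathbb R$ is submodular and $V^\star(B,\mathcal F)\le g(\mathcal F)\le\alpha V^\star(B,\mathcal F)$ whenever $|\mathcal F|\le L$, then $\alpha\ge L/560$.

Every function (1) is submodular in $\mathcal F$. For a given budget, taking the largest $L$ whose instance fits within it proves the first two lower bounds in the table. Truncating capacities at the budget changes nothing, so the third follows from an instance (a) with budget at most $c$.

The proof builds a *toll*: a referral chain that absorbs an almost deterministic number of vouchers, with few recruits, before it becomes productive. Each type in $\mathcal U$ can discover a toll, but only during its own time window. Several such types have nearly additive value when the windows for the most expensive tolls come first. In the opposite order, together they are worth only a constant times one of them. A submodular function cannot track this dependence on order.

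### 3.4 Should Features See the Budget?

**Proposition 4 (Budget-independent features).** In instance (a), every function (1) with $d$ features and distortion at most $\alpha$ satisfies $256\,\alpha^2d^4\ge B^{1/40}$.

Polylogarithmic distortion thus requires $B^{\Omega(1)}$ features of the form $h_j(x)$. On the same instance, Proposition 2 attains distortion $O(\log B)$ with $O(\log^2B)$ features of the form $h_j(x,r)$. This change preserves GFP's closed-form backup and greedy guarantee, because the continuation budget is fixed while an allocation is built.

For log-concave capacities, Propositions 1 and 2 show that $\mathrm{polylog}(B/\delta)$ budget-independent features already suffice.

## 4 Related Work

**Planning for peer referrals.** The model and the form (1) are due to Kong et al. (2026), who do not bound the approximation error. Pan et al. (2026) prove an additive error bound for their size-based surrogate under i.i.d. arrivals. Its heterogeneity term has a coefficient of order $\gamma r^2/(1-\gamma)$. Neoh et al. (2026) study single-round referral mechanisms, where log-concave capacities also permit better guarantees. We know of no earlier multiplicative bound on the error of (1).

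**Approximating set functions.** Devanur et al. (2013) show that coverage functions cannot approximate all monotone submodular functions on $n$ elements within $o(n^{1/3}/\log^2n)$. Budget-additive functions are within $e/(e-1)$ of coverage functions (Dobzinski et al. 2021, Theorem F.1). We use the same comparison between $\min\{1,z\}$ and $1-e^{-z}$.

**Shared budgets and stochastic probing.** Pricing a shared resource is standard for weakly coupled dynamic programs (Adelman and Mersereau 2008). Truncated costs, dyadic scales and random subsampling come from stochastic knapsack and orienteering (Dean, Goemans, and Vondrák 2008; Gupta et al. 2011; Alemán Espinosa and Swamy 2024). Binary trees with geometric scales appear in the adaptivity lower bound of Bansal and Nagarajan (2015). Our inequality (11) is a version of the random-path argument for submodular probing (Gupta, Nagarajan, and Singla 2017; Bradac, Singla, and Zuzic 2019). What we add is the representation (2), the reduction to $O(\log(2\kappa))$ scales, and the construction of sharp tolls from independent referrals.

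## 5 Conclusion and Path Forward

The exponential form (1) was introduced for computational reasons. Our results show that, in the worst case and up to constants, it approximates the optimal value as well as any surrogate with diminishing returns.

These are statements about representation. The features (2) are defined by control problems that may be hard to solve. We do not show that fitted value iteration finds them, or that the one-decision guarantee persists over a whole episode. The constants are unoptimized and are not informative at budgets of a few hundred.

One gap remains for discounted problems with arbitrary capacities. Replacing $\gamma=1$ by $\gamma\ge1-1/B$ changes values by a factor of at most $e$. Hence, when $B\ge1/(1-\gamma)$, the worst-case distortion lies between $\Omega(\log\frac1{1-\gamma})$ and $O(\log\frac1{1-\gamma}+\log\log B)$. We do not know whether the last term is necessary.

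## References

Adelman, D., and Mersereau, A. J. 2008. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* 56.

Alemán Espinosa, D., and Swamy, C. 2024. Approximation algorithms for correlated knapsack orienteering. arXiv:2408.16566.

Bansal, N., and Nagarajan, V. 2015. On the adaptivity gap of stochastic orienteering. arXiv:1311.3623.

Bradac, D., Singla, S., and Zuzic, G. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

Dean, B. C., Goemans, M. X., and Vondrák, J. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research* 33.

Devanur, N. R., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M. 2013. On the approximation of submodular functions. arXiv:1304.4948.

Dobzinski, S., Feige, U., Feldman, M., and Paes Leme, R. 2021. Are gross substitutes a substitute for submodular valuations? arXiv:2102.13343.

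Gupta, A., Krishnaswamy, R., Molinaro, M., and Ravi, R. 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. arXiv:1102.3749.

Gupta, A., Nagarajan, V., and Singla, S. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. arXiv:1608.00673.

Kong, L., Jiang, H., et al. 2026. Reaching hidden populations: Generative frontier planning for peer-referral recruitment. arXiv:2606.08360.

Neoh, T. Y., Choo, D., Dutz, M., Pan, Y., Blum, A., Tardos, É., and Tambe, M. 2026. Mechanism design for public health referrals. arXiv:2611.39118.

Pan, Y., Choo, D., Wang, H., Tambe, M., van Heerden, A., and Johnson, C. 2026. Adaptive multi-round allocation with stochastic arrivals. arXiv:2605.12111.

## A Proofs

### A.1 Proof of Proposition 1

The first two claims follow from $\bar k_x\le B$ and $\bar k_x\le c$.

A log-concave distribution has a log-concave tail $p$ with $p(0)=1$, so $p(a+b)\le p(a)p(b)$. Let $m$ be least with $p(m)\le1/2$, and let $j=\lceil\log_2(2B)\rceil$. Then $p(1+jm)\le p(1)/(2B)$, so $\bar k\le jm$. Since $p(\ell)>1/2$ for $\ell<m$, we also have $1+\mu(\bar k)\ge\min\{\bar k,m\}/2$. Hence $\bar k/(1+\mu(\bar k))\le2j$. ∎

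### A.2 Proof of Proposition 2

Fix $r\ge1$ and $\mathcal F=\{x_1,\dots,x_n\}$. Let $\sigma_0$ be the largest power of two not exceeding $\max\{1,r/(16\kappa)\}$, and let $\Sigma$ be the set of powers of two in $[\sigma_0,r]$. Then $\sigma_0>r/(32\kappa)$ and $|\Sigma|\le6+\log_2\kappa$. For $\sigma\in\Sigma$, define

$$\Phi_\sigma(\lambda)=\sum_i\varphi_\sigma(x_i,\lambda),\qquad U_\sigma=\min_{0\le j\le m}\{\lambda_j+\Phi_\sigma(\lambda_j)\}.$$

**The features track $U_\sigma$.** Put $H_j=\sum_ih_{\sigma,j}(x_i)$. Since $\Phi_\sigma(\lambda_m)=0$,

$$\lambda_j+\Phi_\sigma(\lambda_j)=\sum_{l\le j}\Delta_l+\sum_{l>j}\Delta_lH_l.$$

By convexity, $H_l$ is nonincreasing in $l$, so $U_\sigma=\sum_l\Delta_l\min\{1,H_l\}$. Therefore

$$(1-1/e)U_\sigma\le W_\sigma(\mathcal F)\le U_\sigma.\tag{4}$$

**Each $U_\sigma$ is achievable up to a constant.** Let $r-\lfloor\sigma_0/2\rfloor\le r'\le r$ and $v=\max\{V^\star(r',\mathcal F),\delta\}$. We show that

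$$U_\sigma\le18v.\tag{5}$$

Fix $\lambda>0$. Let $\pi_i$ attain $\varphi_\sigma(x_i,\lambda)$, and put $\ell=\sum_i\ell(\pi_i)$. Activate each tree independently with probability $p=\min\{1,1/(4\ell)\}$. Run the activated policies in parallel with budget $r'$, and stop if a round cannot be paid for.

Let $S_j$ be what tree $j$ would spend if the run were never stopped. If $\sum_{j\ne i}S_j\ge\sigma/2$, then $\sum_{j\ne i}\min\{S_j/\sigma,1\}\ge1/2$. By Markov's inequality, the first event has probability at most $2p\ell\le1/2$. It is also independent of tree $i$. Outside this event, total spending is at most

$$(r-\sigma+1)+(\lceil\sigma/2\rceil-1)=r-\lfloor\sigma/2\rfloor\le r',$$

so the run is not stopped. Consequently,

$$v\ge\frac p2\sum_iR(\pi_i)=\frac p2\big(\Phi_\sigma(\lambda)+\lambda\ell\big)\ge\min\Big\{\frac{\Phi_\sigma(\lambda)}2,\frac\lambda8\Big\}.$$

If $r\le8v$, then $U_\sigma\le r$ gives (5). Otherwise, take the first $\lambda_j>8v$. Since $\lambda_1\le\delta\le v$, we have $\lambda_j\le16v$. The display gives $\Phi_\sigma(\lambda_j)\le2v$, which proves (5).

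**Each scale is bounded by $3U_\sigma$.** Consider any policy from $(r,\mathcal F)$. Order its vouchers by round, then by recipient, then by index. A participant's $l$-th voucher in round $t$ earns $\gamma^t\mathbf 1\{C\ge l\}$. Say that the $s$-th voucher of a tree has *slack* $r-s+1$. We claim that

$$\text{vouchers with slack in }[\sigma,2\sigma)\text{ earn at most }3U_\sigma\text{ in expectation.}\tag{6}$$

*Keep* a voucher if its slack is at least $\sigma$ and, just after it is issued, the amounts $S_i$ spent so far on the trees satisfy $\sum_i\min\{S_i,\sigma\}\le3\sigma$. Every voucher in (6) is kept, because the other trees together receive fewer than $2\sigma$ vouchers.

The kept vouchers of a tree form an initial segment of its vouchers, and whether a voucher is kept is known when it is issued. Simulating the other trees therefore gives a policy $\pi_i\in\Pi_\sigma(x_i)$ that issues exactly the kept vouchers of tree $i$. These policies have $\sum_i\ell(\pi_i)\le3$. Thus $\sum_iR(\pi_i)\le\Phi_\sigma(\lambda)+3\lambda$ for all $\lambda\ge0$, which proves (6).

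**Small slacks can be ignored.** Call a voucher *late* if its slack is below $\sigma_0$, and write $V^\star=V^\star(r,\mathcal F)$. We construct a policy whose other vouchers earn at least $V^\star/16$. Summing (6) then gives

$$V^\star(r,\mathcal F)\le48\sum_{\sigma\in\Sigma}U_\sigma.\tag{7}$$

If $\sigma_0=1$, no voucher is late and an optimal policy suffices. Assume therefore that $2\le\sigma_0\le r/(16\kappa)$. Call an allocation of $k$ vouchers to type $x$ *productive* if $k\le\kappa(1+\mu_x(k))$. We first find a policy with value $R\ge V^\star/8$ and the following property.

> (P) If the first late voucher is issued in round $\theta$, then by the end of that round its tree has received at least $r/2$ vouchers in productive allocations.

*Case $\kappa=D$.* Follow an optimal Markov policy. When it prescribes $k$ vouchers for type $x$, issue only $\min\{k,\bar k_x\}$, but deduct $k$ from the budget that it sees. The two runs agree until the first round $t$ in which some participant has $\min\{k,C\}>\bar k_x$. From that round on, the optimal run earns at most $\gamma^tr$. By a union bound over the optimal run, the loss is at most

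$$r\,\mathbb E\sum_t\gamma^t\sum_{x\text{ served in round }t}\frac{p_x(1)}{2B}\le\frac{V^\star}2.$$

Concavity of $\mu_x$ makes $k/(1+\mu_x(k))$ nondecreasing. Hence every allocation is productive, and (P) holds.

*Case $\kappa=T$.* Stop an optimal policy after $T$ rounds. This loses at most $\gamma^Tr\,\mathbb P(\text{round }0\text{ yields a recruit})\le V^\star/2$.

Now simulate the stopped policy, treating the initial participants as real. When it prescribes $k$ vouchers for a real participant, issue $k'=k-\lfloor k/T\rfloor$. Sample $N=\min\{k,C\}$ conditionally on the observed $\min\{k',C\}$. Add virtual recruits with independent types to bring the count to $N$, and show all $N$ recruits to the policy in random order. Virtual participants and their descendants are simulated at no cost.

The simulated run has the original law. Given this run, the real recruits of a real participant form a uniform subset of size $\min\{k',N\}\ge(1-1/T)N$, chosen independently for each participant. Since $T\ge2$, each recruit is real with conditional probability at least $(1-1/T)^T\ge1/4$. Thus $R\ge V^\star/8$.

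If a late voucher is issued, then fewer than $\sigma_0\le r/(16T)$ prescribed vouchers have been withheld. A prescription $k\ge T$ withholds at least $k/(2T)$, so such prescriptions total at most $r/8$. All other allocations are smaller than $T$ and hence productive. The tree has received more than $15r/16$ vouchers, so (P) holds.

*Bounding the late reward.* On the event $\theta<\infty$, let $N_\theta$ count the recruits before round $\theta$. Let $A_\theta$ be the sum of $\mu_x(k)$ over all allocations through round $\theta$. The tree in (P) has at most $1+N_\theta$ served members, so $r/2\le\kappa(1+N_\theta+A_\theta)$. Since $r\ge32\kappa$, this gives $N_\theta+A_\theta\ge r/(4\kappa)$. Earlier rounds are discounted less, so

$$\frac r{4\kappa}\,\mathbb E[\gamma^\theta;\theta<\infty]\le\mathbb E[\gamma^\theta(N_\theta+A_\theta);\theta<\infty]\le2R.$$

Only one tree can have late vouchers, and it has fewer than $\sigma_0$ of them. They earn at most $\sigma_0\cdot8\kappa R/r\le R/2$ in expectation. This proves (7).

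**Assembling the value function.** For $r-\lfloor\sigma_0/2\rfloor\le r'\le r$, set

$$W(r',\mathcal F)=\frac{r'}{r|\Sigma|}\sum_{\sigma\in\Sigma}W_\sigma(\mathcal F).$$

The weights sum to $r'$, and $r'/r\ge31/32$. By (4), (5), (7) and monotonicity in the budget,

$$\frac{V^\star(r',\mathcal F)}{79|\Sigma|}\le W(r',\mathcal F)\le18\max\{V^\star(r',\mathcal F),\delta\}.$$

This block uses $m|\Sigma|$ features, none of which depends on $\mathcal F$. That proves the claim about budget-dependent features.

For budget-independent features, start at $r=B$ and repeatedly replace $r$ by $r-\lfloor\sigma_0/2\rfloor-1\le r(1-1/(64\kappa))$. This covers all positive budgets with $O(\kappa\log B)$ blocks. Concatenate their features, and let the weights at each budget select its block. To make all weights positive, mix in the uniform weight vector with coefficient $\delta/(100B)$. The constants in (3) absorb this change.

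Finally, if $r\ge1$ and $V^\star(r,\mathcal F)=0$, then every $x\in\mathcal F$ has $p_x(1)=0$. All features of such a type vanish. ∎

### A.3 Proof of Proposition 3

Asymptotic notation refers to $L\to\infty$.

**A base capacity law.** Let $K=4^L$. We use a capacity law $\nu$ with

$$\mu(K)=1,\qquad\beta:=\mathbb P(C>K)>0,\qquad\mathbb EC^2\le2K.$$

These conditions imply $\beta K\le1$.

- For (a), let $C=K+1$ with probability $1/K$ and $C=0$ otherwise. Then $\beta=1/K$.
- For (b), let $C$ be Poisson with the rate in $(1,2)$ for which $\mu(K)=1$. This rate exists by continuity, and $\beta\ge e^{-2}/(K+1)!$.

Let $Q\ge K$ be the least power of two that is at least $1/\beta$, and set

$$M=Q^5,\quad H=Q^{20},\quad B=Q^{40},\quad u=B/K,\quad\tau=B/K^3,\quad\rho=K/\tau.$$

Then $u\ge Q^{39}$. In (a) we have $B=2^{80L}$. In (b) we have $\log B=O(K\log K)$, as required.

**Toll types.** The *jackpot* $f_0$ has capacity $\mathrm{Poisson}(2B)$, and its recruits have type $f_0$. For $1\le n\le K^3$ there are two more types.

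- The *founder* $f_n$ has capacity $\mathrm{Poisson}(2M)$, and its recruits have type $o_n$.
- The *ordinary* type $o_n$ has capacity law $\nu$. Each of its recruits *mutates* to $f_{n-1}$ with probability $\rho$, and otherwise has type $o_n$.

**Seed types.** Take a complete binary tree with depths $1,\dots,L$. If $v$ is its $i$-th node in the in-order traversal, give $v$ the *window* $I_v=\{(i-1)H+1,\dots,iH\}$. For each depth $j$, put

$$b_j=B/2^j,\qquad\rho_j=4^j/B,\qquad n_j=(1-2^{-j})K^3,$$

so that $n_j\tau=B-b_j$.

The *seed* $x_v$ is a founder with capacity $\mathrm{Poisson}(2M)$, and its recruits have type $o_{v,1}$. The types $o_{v,t}$ are ordinary, with capacity law $\nu$, and form the *clan* of $v$. Recruits of $o_{v,t}$ have type $o_{v,\min\{t+1,B\}}$, with one exception. If $t\in I_v$ and $v$ has depth $j$, each recruit instead has type $f_{n_j}$ with probability $\rho_j$. We call this a *discovery*. Let $\mathcal U$ be the set of seeds.

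**Ordinary recruits cost about $K$ vouchers each.** Consider any policy that starts from at most $L$ founders with budget at most $B$. At the end of a round, define the following running totals.

- $S$ is the number of vouchers spent.
- $N$ is the number of recruits of ordinary participants.
- $Y$ is the number of recruits of founders.
- $Z$ is $N$ minus the sum of $\mu(k)$ over the served ordinary participants.

Concavity gives $\mu(k)\le1+\beta(k-K)$ for all $k$. At most $N+Y$ ordinary participants have been served, so

$$N-Z\le(1-\beta K)(N+Y)+\beta S.$$

The process $Z$ is a martingale with total variance at most $2KB$, so Doob's inequality gives $\mathbb E\sup|Z|\le2\sqrt{2KB}$. Each recruit is a founder with probability at most $\rho$, so $\mathbb E\sup Y\le2M(L+\rho B)=O(Q^9)$. With $\mathcal E=Q(\sup Y+\sup|Z|)$, we obtain

$$KN\le S+\mathcal E\ \text{ after every round},\qquad\mathbb E\,\mathcal E=O(Q^{22}).\tag{8}$$

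In particular, participants other than jackpots produce at most $u+o(u)$ recruits in expectation.

**Reliable growth.** Suppose $z\ge M$ ordinary participants each receive $K+1$ vouchers. They produce $(1+\beta)z$ recruits in expectation. By Hoeffding's inequality, they produce at least $z+1$, except with probability

$$\exp\big(-2\beta^2z/(K+1)^2\big)\le e^{-Q}.$$

Likewise, a founder uses $M$ vouchers, and a jackpot uses any number up to $B$, except with probability at most $e^{-Q}$. Call these exceptions *failures*. The explicit policies below stop at a failure. They take at most $B$ such steps, so they fail with probability at most $Be^{-Q}=o(1/B)$.

A *growth phase* serves $M,M+1,M+2,\dots$ ordinary participants in successive rounds, with $K+1$ vouchers each. Since $H$ such rounds cost more than $B$, a phase lasts fewer than $H$ rounds. Each round that it attempts costs at most $\Lambda=(K+1)(M+H)=O(Q^{21})$.

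**The toll is sharp.** We claim that for $1\le n\le K^3$ and $0\le b\le B$,

$$\big|V^\star(b,\{f_n\})-(b-n\tau)_+\big|\le4u.\tag{9}$$

For the upper bound, let $X$ count mutations. Then $X-\rho N$ is a martingale with total variance at most $\rho B=K^4$, so $\tau\,\mathbb E\sup|X-\rho N|\le2u$. When the first jackpot appears we have $X\ge n$, and (8) gives

$$n\tau-S\le\tau(X-\rho N)+(KN-S)\le\tau\sup|X-\rho N|+\mathcal E.$$

Jackpots then produce at most $b-S$ recruits. Their expected contribution is therefore at most $(b-n\tau)_++2u+o(u)$. All other participants contribute at most $u+o(u)$.

For the lower bound, give the founder $M$ vouchers and run a growth phase until a round contains a mutation. Keep one mutant and repeat. Give the entire remaining budget to the first jackpot, and stop earlier if a round cannot be paid for.

Without a failure, ordinary participants receive at most $(K+1)N$ vouchers, so the reward is at least $b-nM-(K+1)N-\Lambda$. At each level, the number of ordinary participants' recruits is at most $\Lambda$ plus a geometric variable of mean $1/\rho$. The value is therefore at least

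$$b-(K+1)n/\rho-O(Q^{25})\ge b-n\tau-u-o(u).$$

Since values are nonnegative, this proves (9).

**Two frontiers from one path.** Choose a root-to-leaf path $v_1,\dots,v_L$, together with a left or right turn at the leaf. Let $\mathcal A$ be the set of seeds at which the path turns left, and $\mathcal R$ the set at which it turns right. Deeper nodes have earlier windows within $\mathcal A$ and later windows within $\mathcal R$. We show that

$$V^\star(B,\mathcal R)\le7u,\qquad V^\star(B,\mathcal A)\ge|\mathcal A|\,u/20.\tag{10}$$

*The frontier $\mathcal R$.* Fix any policy. Consider a discovery at depth $j$, in a round at whose end $S$ vouchers have been spent. By (9), its conditional expected number of descendants is at most $(b_j-S)_++4u$. The expected number of discoveries is at most $\rho_L(u+o(u))=1+o(1)$. Recruits that do not descend from a discovery contribute at most $u+o(u)$. The value is therefore at most $5u+o(u)+\mathbb E\Gamma$, where

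$$\Gamma=\sum\rho_j(b_j-S)_+$$

and the sum runs over all recruits produced by a clan during its own window.

If $\Gamma>0$, let $j^\ast$ be the depth of its last positive term. In that round $S<b_{j^\ast}$, so by (8) there are at most $(b_{j^\ast}+\mathcal E)/K$ positive terms. By the order of the windows, each has depth $j\le j^\ast$, and so is at most $\rho_jb_j=2^j\le2^{j^\ast}$. Hence $\Gamma\le u+\mathcal E$, which proves the first bound.

*The frontier $\mathcal A$.* Use the following policy.

1. Give each seed $M$ vouchers.
2. Until its window opens, maintain each clan by serving $M$ members per round with $K+1$ vouchers each.
3. When the window of a clan at depth $j$ opens, run a growth phase for as many rounds as $b_j/8$ vouchers allow. Then abandon that clan.
4. At the first discovery, abandon everything else and play optimally from the discovered founder.

Steps 1 and 2 cost $O(L2^LHKM)=O(Q^{27})=o(u)$. Deeper clans come first, so spending through the phase at depth $j$ is at most $b_j/4+o(u)$. By (9) and $b_j\ge2^Lu$, a first discovery in that phase is worth at least $b_j/2$.

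To bound its probability, generate the recruit counts for the whole schedule as though no discovery occurred, and toss the discovery coins independently. This agrees with the actual run through the first discovery. The phase at depth $j$ has at most $(1+\beta)b_j/(8(K+1))\le b_j/(8K)$ recruits in expectation. The probability of any discovery is therefore at most $\sum_j2^j/(8K)=o(1)$.

Without a failure, that phase has at least

$$\frac{b_j/8-\Lambda}{K+1}\ge\Big\lceil\frac{b_j}{9K}\Big\rceil$$

recruits. Its first $\lceil b_j/(9K)\rceil$ coins are independent of the counts and of all earlier coins. Thus the first discovery occurs in this phase with probability at least $(1-o(1))2^j/(9K)$. Each seed in $\mathcal A$ therefore contributes at least $(1-o(1))u/18$, which proves the second bound.

**Submodular functions cannot separate them.** Choose the $L$ turns independently and uniformly. Let $\mathcal R_{<j}$ contain the seeds of $\mathcal R$ with depth less than $j$, and put

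$$g_j=g(\mathcal R_{<j}\cup\{x_{v_j}\})-g(\mathcal R_{<j}).$$

The hypothesis forces $g(\emptyset)=0$, so submodularity gives $g(\mathcal A\cup\mathcal R)\le\sum_jg_j$. Moreover, $g(\mathcal R)$ is the sum of $g_j$ over the right turns, and $g_j$ is determined before turn $j$. Hence

$$\mathbb E\,g(\mathcal A\cup\mathcal R)\le2\,\mathbb E\,g(\mathcal R).\tag{11}$$

Since $\mathbb E|\mathcal A|=L/2$ and $V^\star$ is monotone, (10) and (11) give

$$\frac{Lu}{40}\le\mathbb E\,V^\star(B,\mathcal A\cup\mathcal R)\le2\,\mathbb E\,g(\mathcal R)\le14\alpha u.$$

Thus $\alpha\ge L/560$. ∎

### A.4 Proof of Proposition 4

In instance (a), $K=B^{1/40}$. Let $m\le2d$ be the least power of two exceeding $d$. If $m>K/16$, then $K<32d$ and the claim holds.

Otherwise, for $1\le i\le m$, let $r_i=(i+1)B/(2m)$, and let $y_i$ be the founder $f_n$ with $n\tau=iB/(2m)$. By (9), for $i<i'$,

$$V^\star(r_i,\{y_i\})\ge\frac B{4m},\qquad V^\star(r_i,\{y_{i'}\})\le4u,\qquad V^\star(r_{i'},\{y_i\})\le B.$$

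Rescale the weights so that $V^\star\le W\le\alpha V^\star$. On singletons,

$$W(r,\{y\})=\sum_jw_j(r)\big(1-e^{-h_j(y)}\big).$$

For each $i$, some term of $W(r_i,\{y_i\})$ is at least $B/(4md)$. Since $m>d$, two indices $i<i'$ obtain this term from the same feature. The product of these two terms is unchanged when $y_i$ and $y_{i'}$ are exchanged. Therefore

$$\Big(\frac B{4md}\Big)^2\le W(r_i,\{y_{i'}\})\,W(r_{i'},\{y_i\})\le4\alpha^2uB.$$

Substituting $u=B/K$ and $m\le2d$ gives $K\le256\,\alpha^2d^4$. ∎
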